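# A Golden Ratio Threshold for Reachability in Large-Fleet Equipment Replacement under Technological Change

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the infinite horizon results of Schochetman and Smith for a single machine extend to a fleet in which at most $K$ machines can be replaced per period. Suppose that lives are at most $L$, that postponing a purchase never brings forward the latest obtainable expiry date, and that $B$ replacements per period suffice to keep the fleet running. For large fleets, the critical value of $K/B$ is the golden ratio $\varphi$. If $K$ exceeds $(\varphi+\epsilon)B$ by a constant depending only on $L$ and $\epsilon$, any feasible schedule can be steered onto any other in $O(L+L/\epsilon)$ periods, and the single-machine optimality theorems carry over. For all integers $B<K<\varphi B$, we construct a fleet with lives $O(1/(\varphi-K/B))$ in which reachability fails. For suitable bounded costs, none of its efficient schedules is average optimal. For suitable costs tending to zero, it has no overtaking optimal schedule.

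**Key Words:** fleet replacement, replacement capacity, reachability, efficiency, overtaking and average optimality

**AMS Classifications (2020):** Primary 90B25, Secondary 90C39, 90B35

## 1 Introduction and Background

We study the replacement of a fleet of machines over an infinite horizon, when lives and costs change with technology and only a limited number of machines can be replaced in one period. For background, see [2] on technological change, [7] on fleets and [8] on fleets that share a budget.

Total costs in such problems often diverge. Schochetman and Smith [12] showed that for one machine, the efficient schedules, which reach each of their states at least cost, remain a good choice. They are average optimal if discounted period costs grow sublinearly and the optimal average is finite. They are overtaking optimal if those costs tend to zero. Both results rest on bounded time reachability: any schedule can be steered onto any other within a fixed number of periods. The general theorems of [10, 11] also assume reachability conditions.

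The steering schedule in [12] replaces the machine in every period until it can join its target. For a fleet, this requires the capacity to replace all machines at once. With less capacity, a fleet may be so occupied with urgent replacements that it can never move to a more economical pattern. We ask how much spare capacity rules this out. For large fleets with bounded lives and monotone expiry dates, the answer is a factor

$$\varphi=(1+\sqrt5)/2$$

over the capacity needed to keep the fleet running. Above this factor, the reachability and optimality conclusions of [12] hold. Below it, all of them can fail. We also show that the worst steering time is inversely proportional to the distance from the threshold, when lives may be long enough.

With constant lives, the feasible schedules are those of pinwheel scheduling [6, 9] and windows scheduling [1]. That literature mainly asks whether a schedule exists. Closer to our question, [3] and [5] trade spare capacity against the number of reallocations needed when jobs arrive and depart. We know of no earlier capacity threshold for passing between two arbitrary feasible schedules. Our proof uses linear programming duality and the standard determinant bound for integer improving directions (see [4]). The main new steps are Lemma 3 and the construction that matches it.

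Section 2 sets out the model, and section 3 recalls the optimality criteria. Section 4 proves reachability and optimality above the threshold. Section 5 gives the examples and lower bounds.

## 2 The Fleet Model

There are $n$ machines. In each period $t=1,2,\ldots$, machine $i$ is either kept or replaced by a new unit, chosen from a finite nonempty set of types. A unit of type $\tau$ bought in period $t$ has life $l_{it}(\tau)\in\{1,\ldots,L\}$. It must be replaced in one of the periods $t+1,\ldots,t+l_{it}(\tau)$. The initial unit is regarded as bought in period $0$, in which only its own type is available.

The *load* of a strategy in a period is the number of machines it replaces. Let $X_K$ be the set of strategies that respect all lives and have load at most $K$ in every period. The state $s_N(x)$ lists the type and purchase date of each unit in place at the end of period $N$. If two strategies in $X_K$ have the same state at time $N$, we may follow one through period $N$ and the other afterwards.

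Let

$$e_i(t)=t+\max_\tau l_{it}(\tau)$$

be the latest expiry date obtainable in period $t$. We assume **monotone expiry**:

$$e_i(t)\le e_i(t+1),\qquad \forall i,\quad \forall t\ge0. \tag{M}$$

Thus the longest available life may increase at any rate, but falls by at most one per period. A remark in section 5 shows that (M) cannot be dropped.

All intervals below are intervals of integers. The *windows* of machine $i$ are the intervals $[t+1,e_i(t)]$, $t\ge0$. A set of periods is *adequate* for $i$ if it meets every window of $i$. A *plan* $S=(S_1,\ldots,S_n)$ consists of an adequate set for each machine. Its load in period $t$ is the number of $i$ with $t\in S_i$.

**Lemma 1** *Assume (M).*

*(i) The replacement dates of a feasible strategy form a plan. Conversely, buying a longest-lived type at each date of a plan respects all lives.*

*(ii) Let $V,W$ be adequate for one machine, and let $I$ be an interval of $L$ periods with $W\cap I\subseteq V$. Then following $V$ through the end of $I$ and $W$ afterwards gives an adequate set. So does following $W$ before $I$ and $V$ from then on.*

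**Proof** (i) Let $s$ be the last purchase date of machine $i$ with $s\le t$. The next purchase comes after $t$ and no later than $e_i(s)\le e_i(t)$. For the converse, use the window that follows each purchase.

(ii) A window has at most $L$ periods, so it cannot contain both a period before $I$ and a period after $I$. Hence, on each window, the spliced set contains all the points of $V$ or all the points of $W$. QED

The cost in period $t$ is any nonnegative function $c_t(s_{t-1}(x),x_t)$ of the state and the decision. An example is the fleet total of purchase and operating costs, less salvage values, as defined for one machine in [12]. Write $\|c_t\|$ for its maximum. For a discount factor $0<\alpha\le1$, which we suppress from the notation, put

$$C_N(x)=\sum_{t=1}^N\alpha^{t-1}c_t(s_{t-1}(x),x_t),\qquad A(x)=\limsup_N \frac{C_N(x)}{N},\qquad A^*=\inf_{x\in X_K}A(x).$$

## 3 Optimality Criteria and Reachability

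We use the criteria of [11, 12]. A strategy $x\in X_K$ is

- **efficient** if $C_N(x)\le C_N(y)$ for all $N$ and all $y\in X_K$ with $s_N(y)=s_N(x)$;
- **overtaking optimal** if $\liminf_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X_K$;
- **weakly overtaking optimal** if the same holds with $\limsup$;
- **average optimal** if $A(x)=A^*<\infty$.

The corresponding sets are $X^e$, $X^o$, $X^w$ and $X^a$. We always have $X^o\subseteq X^w\subseteq X^e$, because a cheaper route to a state of $x$ yields a permanent saving. If $X_K\ne\emptyset$, then $X^e\neq\emptyset$ [10]. Indeed, the sets of strategies that reach their state at time $N$ at least cost are nonempty, compact and decreasing in $N$.

The fleet has **Bounded Time Reachability (BTR)** with constant $R$ if, for all $x,y\in X_K$ and $T\ge1$, some $z\in X_K$ satisfies

$$s_T(z)=s_T(y),\qquad s_{T+R}(z)=s_{T+R}(x).$$

This is equivalent to the definition in [12], since a strategy that joins $x$ early can then follow it.

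## 4 Reachability and Optimality above the Threshold

Throughout this section, (M) holds, $B\le K$ and $X_B\neq\emptyset$. Fix a plan $U$ of load at most $B$. It replaces every machine within the first $L$ periods, so $n\le BL$.

We shall pass between two strategies by way of $U$. The main task is to alter a given plan on a bounded interval so that it contains $U$ on $L$ consecutive periods.

Let $Y$ be a plan of load at most $K$, and let $H$ be an interval of $h$ periods. Among the plans of load at most $K$ that agree with $Y$ outside $H$, choose $S$ to maximize $\sum_i|S_i\cap U_i\cap H|$ and, subject to this, to minimize $\sum_i|S_i\cap H|$.

Fix a machine $i$. Call the points of $S_i\setminus U_i$ *old* and those of $U_i\setminus S_i$ *new*. If two consecutive elements of $S_i\cup U_i$ are one old and one new, the closed interval between them is a *link*. The links join the old and new points into maximal alternating sequences, called *chains*. A chain may be a single point.

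Each window meets both $S_i$ and $U_i$, so it contains a point of $S_i\cap U_i$ or a link. Therefore,

$$\text{a set that contains } S_i\cap U_i \text{ and meets every link is adequate.} \tag{1}$$

In particular, every old point in $H$ belongs to a link, since otherwise it could be deleted.

A *move* for machine $i$ is an adequate set $S'$ that contains $S_i\cap U_i$ and agrees with $S_i$ outside $H$. Its *gain* is the number of new points it contains. For a function $f$ on periods, write $f(V)=\sum_{t\in V}f_t$. Finally, put

$$\beta(h)=(h+1)!\,\bigl(1+(h+1)3^h\bigr).$$

The next lemma assigns prices to capacity at which nearly all machines are scheduled optimally.

**Lemma 2** *There are prices $\pi_t\ge0$, vanishing outside $H$, and a set of machines, called ordinary, with the following properties.*

*(i) At most $\beta(h)$ machines are not ordinary.*

*(ii) If $\pi_t>0$, then $S$ replaces at least $K-\beta(h)$ ordinary machines in period $t$.*

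*(iii) If $S'$ is a move of gain $g$ for an ordinary machine $i$, then $\pi(S')-\pi(S_i)\ge g$.*

**Proof** Let $q=(h+1)!$. The *signature* of a move is the pair $(v,g)$, where $v\in\{-1,0,1\}^H$ is the change in load and $g\in\{0,\ldots,h\}$ is the gain. Call a signature *common* if at least $q$ machines have a move with that signature. Call a machine ordinary if all its moves have common signatures. At most $q(h+1)3^h$ machines are not ordinary, which gives (i).

Call $t\in H$ *crowded* if the load of $S$ in period $t$ exceeds $K-q$. Consider the following system, with one variable for each common signature:

$$\lambda\ge0,\qquad \sum\lambda_{v,g}\,v_t\le0\quad(t\text{ crowded}),\qquad \sum\lambda_{v,g}\,g=1.$$

Suppose it is solvable. Add slack variables, take a basic feasible solution, and multiply it by the absolute value of the basis determinant. There are at most $h+1$ nonzero entries. By Cramer's rule, each is the absolute value of a determinant of order at most $h$ with entries in $\{-1,0,1\}$. Each is therefore an integer no larger than $h!$.

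We obtain a list of at most $q$ common signatures, with repetitions, whose total gain is positive and which together add no load to any crowded period. Since the signatures are common, distinct machines can carry them out. The other periods of $H$ have room for $q$ more replacements. This contradicts the choice of $S$.

By Farkas' lemma, there are thus $\pi_t\ge0$, supported on the crowded periods, with $\sum_t\pi_tv_t\ge g$ for every common signature. This gives (iii). A crowded period has at least $K-q-q(h+1)3^h$ ordinary replacements, which gives (ii). QED

The golden ratio enters through the following inequality. Its weights depend only on the prices, so it can be summed over machines.

**Lemma 3** *Let $J=[a,b]$ with $[a,b+1]\subseteq H$. Suppose that $\pi>0$ on $J$ and $\pi_{b+1}\le\min_J\pi$. For $t\in J$, define*

$$m_t=\min_{a\le s\le t}\pi_s,\qquad k_t=\lceil\pi_t/m_t\rceil-1,\qquad w_t=1+k_t/\varphi .$$

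*Then every ordinary machine $i$ satisfies*

$$w(S_i\cap J)\le\varphi\,w(U_i\cap J)+2\varphi .$$

*The same holds with the direction of time reversed.*

**Proof** Call $t\in J$ *low* if $k_t=0$. In particular, $a$ is low. A *hill* is a maximal interval of periods in $J$ that are not low. On a hill, $m_t$ has a constant value $m>0$. The two periods adjacent to the hill lie in $H$ and have price at most $m$.

For a set $P\subseteq J$ of points of one chain, let $O(P)$ and $N(P)$ be its old and new points. Let $f(P)$ be the number of its old points that belong to exactly one link. Let $\Gamma$ be the part of a chain that lies in $J$. Divide $\Gamma$ into *pieces*: each low point is a piece, and the points in any one hill form a piece. We claim that each piece $P$ satisfies

$$\sum_{t\in O(P)}(k_t-1)\le k(N(P))-f(P). \tag{2}$$

This is clear if $P$ has no old point or is a single low point. Otherwise, $P$ lies in a hill and has $o\ge1$ old points and $\nu$ new points. Let $d$ be the number of links from an old point of $P$ to a point outside the hill. There are $o+\nu-1$ links within $P$, each with one old end. Counting links at old points gives $2o-f(P)=o+\nu-1+d$, that is,

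$$\nu+d-1=o-f(P).$$

Now delete $O(P)$ from $S_i$ and insert $N(P)$. Each of the $d$ outgoing links contains a period adjacent to the hill; insert that period as well. By (1), the result is a move, so Lemma 2(iii) gives

$$\pi(O(P))\le\pi(N(P))+dm .$$

On the hill, $mk_t<\pi_t\le m(k_t+1)$. Hence $k(O(P))<k(N(P))+\nu+d$. Both sides are integers, so

$$k(O(P))\le k(N(P))+o-f(P),$$

which is (2). By addition, (2) also holds for $\Gamma$.

Write $O,N,f$ for the quantities belonging to $\Gamma$. We have $w_t=\varphi+(k_t-1)/\varphi$ and $\varphi w_t=\varphi+k_t$. Using (2) and $1-1/\varphi=1/\varphi^2$, we obtain

$$w(O)-\varphi\,w(N)\le\varphi\,(|O|-|N|)-\frac f\varphi-\frac{k(N)}{\varphi^2}. \tag{3}$$

Since chains alternate, the right side is at most $\varphi$. It is nonpositive unless $|O|=|N|+1$.

Suppose that $|O|=|N|+1$ and that the whole chain lies in $J$. The chain is not a single old point, so it has two old ends and $f=2$. Let $s<t$ be its first two points. The only link at $s$ is $[s,t]$, so exchanging $s$ for $t$ is a move of gain $1$. Thus $\pi_t>\pi_s$, and $k(N)\ge k_t\ge1$. The right side of (3) is then at most

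$$\varphi-\frac2\varphi-\frac1{\varphi^2}=0 .$$

At most two chains meet $J$ without lying in it, and each contributes at most $\varphi$. A point of $S_i\cap U_i\cap J$ contributes $(1-\varphi)w_t<0$. Summing proves the inequality. The argument used only that windows are intervals, so it applies equally in reversed time. QED

We can now prove the first main result.

**Theorem 1** *Suppose that lives are at most $L$, that (M) holds and that $X_B\ne\emptyset$.*

*(i) Let $\epsilon>0$ and $h=2\lceil4L/\epsilon\rceil+3L$. If*

$$K\ge(\varphi+\epsilon)B+\beta(h),$$

*then (BTR) holds with $R=4\lceil4L/\epsilon\rceil+8L$.*

*(ii) If $K>2B$, then (BTR) holds with $R=(4n+4)L$, whatever the size of the fleet.*

**Proof** We first establish the following in each case, taking $h=(2n+1)L$ in case (ii).

($*$) For every plan $Y$ of load at most $K$ and every interval $H$ of $h$ periods, some plan of load at most $K$ agrees with $Y$ outside $H$ and contains $U$ on $L$ consecutive periods of $H$.

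*Case (i).* Put $\mu=\lceil4L/\epsilon\rceil$ and $\beta=\beta(h)$. Let $J$ be an interval as in Lemma 3, in either direction of time. Summing over the ordinary machines and using Lemma 2(ii) gives

$$(K-\beta)\,w(J)\le\varphi B\,w(J)+2\varphi n .$$

Since $w\ge1$ and $n\le BL$, it follows that $|J|\le2\varphi L/\epsilon\le\mu$.

Let $t^-$ and $t^+$ be the first and last periods at which $\pi$ attains its minimum on $H$. Lemma 3 applies to the part of $H$ before $t^-$ and, in reversed time, to the part after $t^+$. So each part has at most $\mu$ periods. If the minimum were positive, the lemma would also apply to the part before $t^+$, giving $h\le2\mu+1$, which is false. Thus $\pi_{t^-}=\pi_{t^+}=0$, and $I_0=[t^-,t^+]$ has at least $3L$ periods.

For an ordinary machine, the set

$$(S_i\setminus I_0)\cup(U_i\cap I_0)\cup\{t^-,t^+\}$$

is a move, because each window lies in $I_0$, misses $I_0$, or contains one of its endpoints. Hence $\pi(S_i\cap I_0)\le\pi(U_i\cap I_0)$. Summing gives $(K-\beta)\pi(I_0)\le B\pi(I_0)$, so $\pi=0$ on $I_0$. Inserting a new point is a move of gain $1$. Lemma 2(iii) therefore shows that $U_i\cap I_0\subseteq S_i$ for every ordinary machine.

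Choose an interval $I\subseteq I_0$ of $L$ periods, with at least $L$ periods of $I_0$ on each side. Delete the old points in $I$ of all ordinary machines. Their sets stay adequate, since a window that meets $I$ lies in $I_0$. Then insert $U_i\cap I$ for the remaining machines. The load on $I$ is now at most $B+\beta\le K$, which proves ($*$).

*Case (ii).* A chain inside $H$ contains a new point, so it has at most twice as many old points as new ones. Each machine has at most two other chains meeting $H$, and in $H$ each of these has at most one more old point than new. Let $o_t$ and $\nu_t$ be the numbers of machines for which $t$ is old and new, respectively. Then

$$\sum_{t\in H}(o_t-2\nu_t)\le2n .$$

If the load of $S$ in period $t$ is below $K$, then $\nu_t=0$ by the choice of $S$. If it equals $K$, then $o_t-2\nu_t\ge K-2B\ge1$. So at most $2n$ periods of $H$ have load $K$. One of the $2n+1$ consecutive blocks of $L$ periods contains none of them, and $S$ contains $U$ on that block. This proves ($*$).

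*Steering.* Let $x,y\in X_K$ and $T\ge1$, and put $T'=T+L+2h$. Apply ($*$) to the plan of $y$ on $[T+L+1,\,T+L+h]$, and to the plan of $x$ on $[T+L+h+1,\,T']$. By Lemma 1(ii), we can pass from the first altered plan to $U$, and from $U$ to the second. The resulting plan has load at most $K$. It has the dates of $y$ through $T+L$ and those of $x$ after $T'$.

Buy the types chosen by $y$ through period $T$, those chosen by $x$ after $T'$, and longest-lived types in between. Units bought by time $T$ are replaced as in $y$, and units bought after $T'$ as in $x$. So this defines $z\in X_K$ with $s_T(z)=s_T(y)$. Every machine is replaced in $[T'+1,T'+L]$, whence $s_{T'+L}(z)=s_{T'+L}(x)$. Thus (BTR) holds with $R=2h+2L$, which is the stated value in each case. QED

The consequences for optimality now follow by the argument of [11, 12], which we include for completeness.

**Theorem 2** *Assume the hypotheses of either part of Theorem 1.*

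*(i) If $A^*<\infty$ and $\alpha^{t-1}\|c_t\|/t\to0$, then $\emptyset\ne X^e\subseteq X^a$.*

*(ii) If $\alpha^{t-1}\|c_t\|\to0$, then $\emptyset\neq X^e=X^w=X^o$.*

**Proof** Let $x\in X^e$, $y\in X_K$ and $N>R$. Compare $x$ with a strategy that follows $y$ through period $N-R$ and then steers to $s_N(x)$. Since costs are nonnegative,

$$C_N(x)\le C_N(y)+\sum_{t=N-R+1}^N\alpha^{t-1}\|c_t\| .$$

The sum is $o(N)$ in case (i) and $o(1)$ in case (ii). The remaining assertions were noted in section 3. QED

## 5 Lower Bounds for Reachability and Optimality

We build a fleet with two replacement patterns. One has load at most $B$. The other uses all of the capacity $K$ and leaves no room for change.

Let $B<K\le7B/4$, and put $\kappa=K/B$ and $G=K-B$. Choose integers

$$r=r_1\ge r_2\ge\cdots\ge r/2\ge4,$$

and let $d_j=\lceil(\kappa-1)r_j\rceil+1$. Divide time into consecutive *rounds*. Round $j$ has $r_j+d_j+1\le3r$ periods, called *slots* and numbered from $0$. Slots $0,\ldots,r_j$ are its *front*, and the other $d_j$ slots are its *back*.

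Arrange $n=3Br$ machines in a circle. In round $j$, certain machines receive a role, an assigned slot, and intervals in which they must be replaced. Some also receive a second date, called their *anchor*.

- **Starters.** These are the next $Br_j$ machines around the circle. Assign $B$ of them to each slot $0,\ldots,r_j-1$. A starter assigned to slot $s$ receives the interval of slots $[s,s+1]$. Its anchor is slot $s+1$.

- **Relays** ($j\ge2$). Choose $B+Gr_j$ of the starters of round $j-1$. Assign $G$ of them to each slot $1,\ldots,r_j-1$, and $K$ to slot $r_j$. Give each a new anchor in the back, with at most $B$ anchors per slot. A relay receives two intervals: one from its anchor in round $j-1$ to its assigned slot, and one from its assigned slot to its new anchor.

- **Finishers** ($j\ge2$). Consider the starters and relays of round $j-1$ that are not relays of round $j$. Choose $G+Kd_j$ of them, or all of them if there are fewer. Assign them to slot $0$ and the back, with at most $G$ in slot $0$ and at most $K$ in each back slot. A finisher receives the interval from its anchor in round $j-1$ to the end of round $j$.

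The relays can be chosen and anchored because $B+Gr_j\le Br_{j-1}$ and $B+Gr_j\le Bd_j$. The starters of three consecutive rounds are distinct, so no machine has two roles in one round.

Call round $j\ge2$ *full* if it has $G+Kd_j$ finishers. For $j\ge3$, the number of candidates is $Kr_{j-1}-Gr_j$. Since $d_j\le(\kappa-1)r_j+2$ and $3\kappa-1<5$, round $j\ge3$ is full whenever

$$\kappa\,r_{j-1}\ge(\kappa^2-1)\,r_j+5. \tag{4}$$

The comparison between $\kappa$ and $\kappa^2-1$ is what produces the golden ratio.

Let $e_i(t)$ be the smallest right endpoint among the intervals of machine $i$ that begin after $t$. Offer this machine one type in period $t$, with life $e_i(t)-t$. Then (M) holds. Every machine is a starter at least once in any six consecutive rounds, so all lives are at most $21r$. Each window contains one of the given intervals, and each given interval $[a,b]$ contains the window $[a,e_i(a-1)]$. Thus a set is adequate exactly when it meets all the intervals given to its machine.

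Let $u$ replace machines at their anchors, and let $y$ replace them at their assigned slots. Both strategies meet all the intervals, and

$$u\in X_B,\qquad y\in X_K .$$

For $z\in X_K$, let $P_j(z)$ be the number of relays and finishers of round $j+1$ that $z$ replaces during round $j$, at or after their anchors in that round. This number is determined by the state at the end of round $j$. We have $P_j(y)=0$, whereas $P_j(u)$ is the total number of relays and finishers of round $j+1$.

**Lemma 4** *Suppose that round $j$ is full, $z\in X_K$ and $P_{j-1}(z)=0$. Then, within round $j$, $z$ replaces each starter and relay exactly once, at its assigned slot. In particular, $P_j(z)=0$.*

**Proof** Since $P_{j-1}(z)=0$, every machine with a role in round $j$ must be replaced during that round. The number of these machines is

$$Br_j+(B+Gr_j)+(G+Kd_j)=K(r_j+d_j+1).$$

This is the entire capacity of the round, so each is replaced exactly once.

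The one replacement of a relay must meet both of its intervals, and so occurs at its assigned slot. The relays therefore fill slot $r_j$. The $B$ starters assigned to slot $r_j-1$ must then be replaced in that slot, which they fill together with its $G$ relays. Continuing backwards, every starter is replaced at its assigned slot. Each assigned slot precedes the machine's anchor in round $j$, so $P_j(z)=0$. QED

The second main result shows that Theorem 1(i) is sharp.

**Theorem 3** *Let $B<K$ be positive integers, let $\kappa=K/B$, and take $\alpha=1$.*

*(i) If $\kappa<\varphi$, there is a fleet satisfying (M), with $X_B\neq\emptyset$ and lives at most $126/(\varphi-\kappa)$, for which (BTR) fails at capacity $K$.*

*(ii) For this fleet, there are nonnegative operating costs tending to zero for which every strategy has infinite total cost and $X^o=\emptyset$.*

*(iii) For the same fleet, there are bounded nonnegative operating costs for which $X^e$ and $X^a$ are nonempty and disjoint.*

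*(iv) If $\kappa=\varphi+\delta$ with $0<\delta\le1/200$, and $L\ge42/\delta$, there is a fleet satisfying (M), with $X_B\neq\emptyset$ and lives at most $L$, for which every (BTR) constant at capacity $K$ is at least $L/(2100\,\delta)$.*

**Proof** (i) Take $r_j=r=\lceil5/(\varphi-\kappa)\rceil$ for all $j$. Then $r\ge8$ and $21r\le126/(\varphi-\kappa)$. Since

$$\kappa-(\kappa^2-1)=(\varphi-\kappa)(\kappa+1/\varphi)\ge\varphi-\kappa,$$

condition (4) holds for every $j\ge3$. By Lemma 4, a strategy that has the state of $y$ at the end of round 2 has $P_j=0$ for all $j\ge2$. If it ever reached the state of $u$, it could follow $u$ from then on and would have $P_j>0$. So the states of $u$ can never be reached.

*Costs for (ii) and (iii).* Let $\Lambda$ be the common length of the rounds. Let $Q$ be the common number of relays and finishers in the rounds $j\ge3$. Call $z$ *trapped* if $P_j(z)=0$ for some $j\ge2$, and hence for all later $j$. Otherwise call it *free*, in which case $1\le P_j(z)\le Q$ for all $j\ge2$.

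Take numbers $\gamma_j>0$ with $\Sigma_j=\gamma_2+\cdots+\gamma_j\to\infty$. Divide the indices $j\ge2$ into consecutive finite blocks. Make the blocks so long that, at the last index $j$ of the $m$-th block, the earlier blocks contribute at most $\Sigma_j/m$ to $\Sigma_j$. Put $\eta_j=1$ on odd blocks and $\eta_j=-1$ on even blocks.

In the last period of round $j\ge2$, charge an operating cost to each relay and finisher of round $j+1$. The charge is $\gamma_j(1+\eta_j)$ if its unit was bought at or after its anchor in round $j$, and $\gamma_j$ otherwise. It depends only on the machine, the period and the age of the unit. All other costs are zero. The cost of $z$ through round $j$ is

$$Q\,\Sigma_j+D_j(z),\qquad\text{where}\qquad D_j(z)=\sum_{p=2}^j\gamma_p\eta_pP_p(z).$$

We use three facts.

- (a) $D_j(y)=0$, and $D_j(z)$ is eventually constant if $z$ is trapped.
- (b) If $z$ is free, then $D_j(z)\ge(1-o(1))\Sigma_j$ along the ends of the odd blocks.
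- (c) $D_j(u)=-(Q-o(1))\Sigma_j$ along the ends of the even blocks.

(ii) Take $\gamma_j=1/j$. Period costs tend to zero, and the odd blocks alone give every strategy infinite total cost. By (a) and (b), a free $z$ has $\liminf_N[C_N(y)-C_N(z)]=-\infty$. By (a) and (c), a trapped $z$ has $\liminf_N[C_N(u)-C_N(z)]=-\infty$. Hence $X^o=\emptyset$.

(iii) Take $\gamma_j=1$. Trapped strategies have average cost $Q/\Lambda$, and free ones have average cost at least $(Q+1)/\Lambda$. So $X^a$ is the set of trapped strategies, which contains $y$. Since $X^e\ne\emptyset$, it remains to show that no trapped $z$ is efficient.

Let $j\ge3$ be the end of an even block with $P_{j-1}(z)=0$. Define $z'$ to follow $u$ before round $j$, then $z$ in the front of round $j$, then $u$ in its back, and $z$ afterwards. Its load is at most $K$. It also meets every interval:

- The intervals given before round $j$, and those of the relays and finishers of round $j$, are met at anchors.
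- The intervals of the starters of round $j$ lie in the front, where $z'$ follows $z$.
- The intervals given in later rounds are met by $z$ after round $j$, because $P_j(z)=0$.

Thus $z'\in X_K$. For all $p\ge j$ we have $D_p(z')\le D_j(u)+Q$. By (c), we can choose $j$ so that this is less than the eventual value of $D_p(z)$. Lives are bounded, so $z'$ and $z$ eventually have the same states. Hence $z$ is not efficient.

(iv) Put $r=\lfloor L/21\rfloor$, so that $r\ge L/42\ge1/\delta$. Let $\Delta=\lceil8\delta r\rceil\le9\delta r$, and take

$$r_j=\max\{\lceil r/2\rceil,\ r-(j-1)\Delta\},\qquad j^*=\lfloor1/(18\delta)\rfloor+1 .$$

For $3\le j\le j^*$ we have $r_{j-1}-r_j=\Delta$, and so

$$\kappa r_{j-1}-(\kappa^2-1)r_j=\kappa\Delta-\delta(\kappa+1/\varphi)r_j\ge8\delta r-3\delta r\ge5 .$$

These rounds are therefore full. There are at least $1/(18\delta)-2\ge1/(25\delta)$ of them, and each has at least $r/2$ periods. By Lemma 4, a strategy with the state of $y$ at the end of round 2 cannot join $u$ by the end of round $j^*$. Hence $R\ge r/(50\delta)\ge L/(2100\,\delta)$. QED

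**Remark.** Without (M), no multiple of $B$ guarantees reachability. Let $K=kB$ with $k\ge2$, and take groups $g=1,\ldots,2k$ of $B$ machines each. A unit bought for group $g$ in period $t$ has life $2k$ if $t=0$ or $t\equiv g \pmod 2$, and life $2$ otherwise. Replacing group $g$ when $t\equiv g\pmod{2k}$ is feasible with load $B$. Replacing it whenever $t\not\equiv g\pmod2$ is feasible with load $K$. After two periods of the second strategy, $K$ units fall due in every period, so all later decisions are forced.

The lives in Theorem 3(i) are bounded in terms of $K/B$ alone. We may therefore keep $L$ and $K/B<\varphi$ fixed while $B$ grows. It follows that no number smaller than $\varphi$ can serve in Theorem 1(i), or in either conclusion of Theorem 2, whatever additive constant depending on $L$ and $\epsilon$ is allowed. Moreover, Theorem 3(iv) and Theorem 1(i) with $\epsilon=\delta/2$ show that the worst steering time for large fleets is of order exactly $L/\delta$, when $\delta\le1/200$ and $L\ge42/\delta$.

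Two questions remain open. The constant $\beta(h)$ is very large, and for smaller fleets our results do not decide the range $\varphi B<K\le2B$. Also, the lives in our examples both rise and fall over time, so the threshold for constant lives may be lower than $\varphi$.
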